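# Recovering Both Priors from a Peri-Null Bayes Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the sample grows, a peri-null Bayes factor converges to the ratio of two prior densities at a single point. We ask how much of the two priors is retained in the approach to that limit. In any regular one-parameter exponential family of Lebesgue densities, they are retained completely. With probability one, a single data stream and the Bayes factors computed along it determine both priors, among all pairs of probability measures. Any set of sample sizes of positive upper density suffices, and we find the exact exponential rate at which two different Bayes factors separate. For general models with bounded likelihood, the Bayes factor as a function of the data determines its two priors exactly when a likelihood ratio determines its two parameter values. Uniqueness in this second sense also holds for the Bayesian $t$-test. Finitely many sample sizes need not suffice.

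**Keywords:** Identifiability · Peri-null correction factor · Reverse-Bayes · Sequential analysis

> Can one hear the shape of a drum?
>
> Kac, 1966

## 1 Introduction

Suppose that two hypotheses share a likelihood $f(y^n\mid\theta)=\prod_{i=1}^n f(y_i\mid\theta)$ and assign the priors $\pi_0$ and $\pi_1$ to its parameter. The data $y^n$ then multiply the odds on the second hypothesis by the Bayes factor

$$
\mathrm{BF}(y^n)=\frac{p_{\pi_1}(y^n)}{p_{\pi_0}(y^n)},\qquad p_\pi(y^n)=\int f(y^n\mid\theta)\,\mathrm d\pi(\theta).
$$

A point mass $\pi_0$ represents a point-null hypothesis, and a narrow continuous $\pi_0$ represents a peri-null hypothesis.

Ly and Wagenmakers (2022) proved that, for smooth positive prior densities, the peri-null Bayes factor converges to $\pi_1(\theta)/\pi_0(\theta)$ at the data-governing $\theta$ (see also Morey and Rouder, 2011; Dawid, 2011). This limit says very little about either prior. It involves only one parameter value, and a factor common to both densities cancels from it. The bias term of Ly and Wagenmakers says more. For a normal mean with unit variance, its coefficient of $1/n$ is

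$$
\frac{\pi_1''}{2\pi_1}-\frac{\pi_0''}{2\pi_0}=\frac{(\pi_0\pi_1\ell')'}{2\pi_0\pi_1},\qquad \ell=\log\frac{\pi_1}{\pi_0},
$$

which involves the product of the priors as well as their ratio. This suggests a question: *does a Bayes factor determine the two priors from which it was computed?*

To make the question precise, let a second analyst use priors $\rho_0,\rho_1$ and obtain the Bayes factor $\mathrm{BF}'$. The analysts report the same posterior odds when

$$
\mathrm{BF}(y^n)=C\cdot\mathrm{BF}'(y^n),\tag{1}
$$

where $C>0$ is the ratio of their prior odds. We want to know how often Eq. (1) can hold if their beliefs differ.

The idea of inferring a prior from a conclusion goes back to Good (1950). The resulting reverse-Bayes methods solve for the prior odds, or for hyperparameters within a chosen family (Held et al., 2022). Closer to our question are characterizations of a prior by the posterior mean of a *known* function of the parameter, given at *every* point of the sample space (e.g., Diaconis and Ylvisaker, 1979; Sapatinas, 1995). In our problem the function is unknown too, because the posterior probability of a peri-null hypothesis is the posterior mean of a function that depends on both priors. The problem is therefore quadratic, like that of recovering a wave function from its modulus at several times (Jaming, 2014). We know of no earlier uniqueness result for an unrestricted pair of priors, nor of one that uses a single sample path.

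We first show that a peri-null analyst can match a point-null analyst exactly at one sample size, but not at two. Next we characterize the models in which the Bayes factor determines both priors. Our main result, Theorem 2, then shows that the data actually observed can already suffice. We close with the $t$-test and with two examples that mark the limits of recovery.

## 2 The Correction Factor Can Be Offset Once

Replacing a point-null by a peri-null multiplies the Bayes factor by a correction factor (Ly and Wagenmakers, 2022). One may try to offset this factor by adjusting the alternative.

Let $Y_i\sim\mathcal N(\delta,1)$, let $\pi_0$ be the point mass at zero, and put

$$
u_\pi(x,n)=\int e^{ax-na^2/2}\,\mathrm d\pi(a),\qquad x=\textstyle\sum_i y_i .
$$

Eq. (1) then reads $u_{\pi_1}u_{\rho_0}=Cu_{\rho_1}$. Fix $n$ and a peri-null $\rho_0$ for which $C=\iint e^{nab}\,\mathrm d\pi_1(a)\,\mathrm d\rho_0(b)$ is finite. Let $\rho_1$ be the distribution of $a+b$ under $C^{-1}e^{nab}\,\mathrm d\pi_1(a)\,\mathrm d\rho_0(b)$. Since

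$$
e^{ax-na^2/2}\,e^{bx-nb^2/2}=e^{nab}\,e^{(a+b)x-n(a+b)^2/2},
$$

Eq. (1) holds for every data set of size $n$. This cannot be achieved at a second sample size as well.

**Proposition 1 (Two sample sizes reveal a point-null).** *In this model, let $\pi_0$ be the point mass at zero and let $\pi_1\ne\pi_0$. If Eq. (1) holds for all data at two sample sizes $1\le n<n'$, then $\rho_0=\pi_0$.*

*Proof.* In the identity at $n'$, replace $x$ by $x+Z$ with $Z\sim\mathcal N(0,n'-n)$ and take expectations. Comparison with the identity at $n$ gives, for every $x$,

$$
E\,e^{(n'-n)AB}=1,
$$

where $A$ and $B$ are independent draws from the posteriors of $\pi_1$ and $\rho_0$ at $(x,n)$. Suppose that $\rho_0\neq\pi_0$, so that neither variable is identically zero.

If neither variable takes both signs, then $AB$ has a constant sign and is nonzero with positive probability, so the expectation is not one. If $A$ takes both signs, choose $x$ to minimize $u_{\pi_1}(\cdot,n)$. Then $EA=0$, and Jensen's inequality, applied given $B$, makes the expectation exceed one. The case in which $B$ takes both signs is symmetric. ∎

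### 2.1 Example

Take $n=60$, $\pi_1=\mathcal N(0,1)$ and $\rho_0=\mathcal N(0,0.01^2)$. The construction gives $C=5/4$ and $\rho_1=\mathcal N(0,\,1.0121/0.64)$. One analyst believes in the point-null with probability one half. The other rules it out and holds odds of 5 to 4 against the peri-null. Whatever the sixty observations are, they report identical posterior odds.

## 3 The Bayes Factor Determines Both Priors

Write $\pi\odot\rho=\frac12(\pi\otimes\rho+\rho\otimes\pi)$ and define a symmetric signed measure on $\Theta^2$ by

$$
\Lambda=\pi_1\odot\rho_0-C\,\pi_0\odot\rho_1 .
$$

This measure governs the disagreement between the analysts, because

$$
\frac{\mathrm{BF}(y^n)}{C\cdot\mathrm{BF}'(y^n)}-1=\frac{\int f(y^n\mid a)f(y^n\mid b)\,\mathrm d\Lambda(a,b)}{C\,p_{\pi_0}(y^n)\,p_{\rho_1}(y^n)}.\tag{2}
$$

Call the analysts *identical* if $C=1$, $\rho_0=\pi_0$ and $\rho_1=\pi_1$. From now on we assume $\pi_0\ne\pi_1$, since otherwise $\mathrm{BF}=1$ whatever the common prior.

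**Lemma 1.** *If $\Lambda=0$, the analysts are identical.*

*Proof.* The total mass of $\Lambda$ gives $C=1$, and its marginal gives $\pi_1+\rho_0=\pi_0+\rho_1$. With $\Delta=\pi_1-\pi_0$ and $\Gamma=\rho_0-\pi_0$, substitution yields $\Lambda=\Delta\odot\Gamma$. Choose a set $A$ with $\Delta(A)\neq0$. Evaluating at $A\times A$ gives $\Gamma(A)=0$. Evaluating at $A\times B$ then gives $\Gamma(B)=0$ for every $B$. ∎

For the next theorem, the parameter and sample spaces are standard Borel, and the densities $f(y\mid\theta)$ are positive and jointly measurable. They may be taken with respect to any $\sigma$-finite measure. We also assume a *bounded likelihood*: there are an integer $k$ and a finite measurable function $\bar f$ such that $\sup_\theta f(y^k\mid\theta)\le\bar f(y^k)$ almost everywhere.

**Theorem 1 (Identifiability of the priors).** *The following statements are equivalent.*

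*(i) If $a\ne b$ and $f(\cdot\mid a)/f(\cdot\mid b)=f(\cdot\mid a')/f(\cdot\mid b')$ almost everywhere, then $(a',b')=(a,b)$.*

*(ii) If Eq. (1) holds almost everywhere for all sufficiently large $n$, then the analysts are identical.*

*Proof.* Point-mass priors show that (ii) implies (i).

Assume (i). Taking $a'=b'=a$ shows that the model is identifiable. Moreover, the product $f(\cdot\mid a)f(\cdot\mid b)$ determines the unordered pair $\{a,b\}$. Indeed, suppose it equals $f(\cdot\mid a')f(\cdot\mid b')$. If $a=a'$, then $b=b'$ by identifiability. Otherwise, (i) gives $(b',b)=(a,a')$. The corresponding product for a block $z=y^k$ also determines $\{a,b\}$, because a positive function is determined by its $k$-fold tensor power.

Fix $\theta_*\in\Theta$, let $w(z)=f(z\mid\theta_*)/\bar f(z)^2$, and put

$$
T_A(a,b)=\int_A f(z\mid a)f(z\mid b)\,w(z)\,\mathrm dz\in[0,1].
$$

Write $T>0$ for this function when $A$ is the whole block space. The numerator of Eq. (2) vanishes at $n=mk$ for all $m\geq m_0$, say. Integrating it block by block gives

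$$
\int T_{A_1}\cdots T_{A_m}\,\mathrm d\Lambda=0
$$

for all measurable $A_1,\dots,A_m$.

Now let $A_1,A_2,\dots$ enumerate a countable generating algebra. The measure $T^{m_0}\Lambda$ annihilates every polynomial in the $T_{A_j}$. By the Stone–Weierstrass theorem, its image under $(T_{A_j})_j:\Theta^2\to[0,1]^{\mathbb N}$ is zero. This Borel map is injective on unordered pairs, so by the Lusin–Souslin theorem every symmetric Borel set is the preimage of a Borel set. A symmetric measure that vanishes on symmetric sets is zero. Hence $\Lambda=0$, and Lemma 1 applies. ∎

Thus, if any two Bayes factors with different priors coincide, then so do two simple likelihood ratios. This is easy to check.

In a minimal exponential family with cumulant function $\psi$, a likelihood ratio records $a-b$ and $\psi(a)-\psi(b)$. In one dimension, strict convexity then determines $(a,b)$. Statement (ii) therefore holds for every regular one-parameter family, including the Bernoulli and Poisson models. It fails for every regular full family of higher dimension, because the continuous real function $b\mapsto\psi(b+d)-\psi(b)$ cannot be injective on an open subset of $\mathbb R^p$ when $p\ge2$.

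Dimension alone is not the obstacle. In the Cauchy location-scale model, a likelihood ratio is a multiple of a quotient of two distinct irreducible quadratics, which it determines. The likelihood is bounded for $k=2$, so (ii) holds.

## 4 One Sample Path Suffices

Theorem 1 uses the Bayes factor at all possible data sets. A sequential analysis supplies only one number for each $n$, and these numbers come from likelihoods that concentrate at one point. We now show that they still determine both priors.

Let $f(y\mid\theta)=e^{\theta y-\psi(\theta)}f_*(y)$ be Lebesgue densities on $\mathbb R$, with open natural parameter space $\Theta$. After passing to the sufficient statistic, this covers a normal mean, a normal variance, and a gamma rate or shape. Let the data be i.i.d. from $\mathbb P_\theta$, and define

$$
K(a)=\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_a),\qquad K(\pi)=\min_{a\in\operatorname{supp}\pi}K(a).
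$$

We say that $x_n\to x$ *in density* if $\{n:|x_n-x|>\varepsilon\}$ has density zero for every $\varepsilon>0$. A set has density zero exactly when it has $o(N)$ elements in $(N,2N]$.

**Theorem 2 (Recovery from one path).** *There is an event of $\mathbb P_\theta$-probability one on which the following holds simultaneously for all priors $\pi_0\neq\pi_1$, $\rho_0$, $\rho_1$ and all $C>0$. Unless the analysts are identical,*

$$
\frac1n\log\left|\frac{\mathrm{BF}(Y^n)}{C\cdot\mathrm{BF}'(Y^n)}-1\right|\longrightarrow K(\pi_0)+K(\rho_1)-c\quad\text{in density},
$$

*where*

$$
c=\min_{(a,b)\in\operatorname{supp}\Lambda}\{K(a)+K(b)\}<\infty .
$$

*In particular, if Eq. (1) holds along the observed path on a set of sample sizes of positive upper density, then the analysts are identical.*

The exceptional event does not depend on the priors. The second analyst may therefore inspect the entire infinite data stream before choosing $\rho_0$ and $\rho_1$. This uniformity is what recovery requires, and it is the main difficulty.

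The proof shows that the analysts can nearly agree only on short sets of values of the sufficient statistic. It then describes these sets with far fewer parameters than there are observations, so that a random walk cannot keep visiting any one of them. Two interpolation lemmas are proved in Appendix A.

*Proof.* Translate the parameter so that $\theta=0$, and put $S_n=\sum_{i\le n}(Y_i-EY_i)$. The likelihood relative to $\theta$ is $e^{aS_n-nK(a)}$. The function $K$ is analytic and strictly convex, with $K(0)=K'(0)=0$. Its sublevel sets are compact in $\Theta$, and $|a|\le M(1+K(a))$ for some integer $M$.

Write $v(a,b)=K(a)+K(b)$ and

$$
u_\pi(x,n)=\int e^{ax-nK(a)}\,\mathrm d\pi(a),\qquad
G(x,n)=\int e^{(a+b)x-nv}\,\mathrm d\Lambda=u_{\pi_1}u_{\rho_0}-Cu_{\pi_0}u_{\rho_1}.
$$

By Lemma 1, $\Lambda\ne0$, so $c$ is finite and attained. For $c'\ge0$ and complex $x$ with $M|x|\le n$, the inequality $|a+b|\le M(2+v)$ gives

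$$
\int_{\{v\ge c'\}}\big|e^{(a+b)x-nv}\big|\,\mathrm d|\Lambda|\le\|\Lambda\|\,e^{M(2+c')|x|-c'n}.\tag{3}
$$

Suppose that $S_n/n\to0$. Then Eq. (3) yields $\limsup n^{-1}\log|G(S_n,n)|\le-c$. Also $n^{-1}\log u_\pi(S_n,n)\to-K(\pi)$ for every $\pi$. The upper bound follows as in Eq. (3), and the lower bound follows by integrating near a minimizer of $K$ on $\operatorname{supp}\pi$. By Eq. (2), it remains to prove that, for every $q>c$,

$$
\#\{n\in(N,2N]:|G(S_n,n)|\le e^{-qn}\}=o(N).\tag{4}
$$

The first three steps are deterministic.

**Step (i): The sets of near agreement are short.** We claim that for each $q>c$, and for all but $o(N)$ integers $n\in(N,2N]$, the set

$$
E_n=\{x\in\mathbb R:|x|\le N^{2/3},\ |G(x,n)|\le3e^{-qn}\}
$$

has Lebesgue measure at most $N^{-1/6}$.

For $x\in[0,1]$, let $\nu_x$ be the image of the finite signed measure $e^{(a+b)x-M(v-c)}\Lambda$ under $v-c$. Suppose that, for some $j$, the measure $\nu_x$ vanishes on $[0,1/j]$ for infinitely many $x$. For each Borel set $B\subset[0,1/j]$, the function $x\mapsto\nu_x(B)$ extends to an entire function, which must then be zero. By uniqueness of Fourier transforms, the restriction of $\Lambda$ to $\{v\le c+1/j\}$ has zero image under $(a+b,v)$. By strict convexity, $(a+b,v)$ determines $\{a,b\}$. This symmetric restriction is therefore zero, contrary to the definition of $c$.

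Avoiding countably many values, we may thus choose $x_0\in[0,1]$ with $0\in\operatorname{supp}\nu_{x_0}$. Since $e^{cn}G(x_0,n)$ is the Laplace transform of $\nu_{x_0}$ at $n-M$, Lemma 2 gives

$$
n^{-1}\log|e^{cn}G(x_0,n)|\to0\quad\text{in density}.\tag{5}
$$

Now suppose that $E_n$ has measure greater than $N^{-1/6}$, and put $\gamma=q-c$. Apply Lemma 3 to $F=e^{cn}G(\cdot,n)$ with

$$
R_1=N^{2/3},\quad R_2=N^{5/6},\quad\lambda=N^{-1/6},\quad\eta=3e^{-\gamma N},\quad m=\Big\lfloor\frac{\gamma N}{2\log N}\Big\rfloor .
$$

By Eq. (3), $|F|\le e^{o(N)}$ on the disc of radius $R_2$. For large $N$ we obtain

$$
|F(x_0)|\le3e^{-\gamma N}N^m+e^{o(N)}(4N^{-1/6})^m\le e^{-\gamma N/13}.
$$

By Eq. (5), this occurs for only $o(N)$ values of $n$, which proves the claim.

**Step (ii): Only finitely many parameter values attain $c$.** Let $\boldsymbol\mu=(\pi_0,\pi_1,\rho_0,\rho_1)$. There is a bilinear form on $\mathbb R^4$ such that $\Lambda(A\times B)=\langle\boldsymbol\mu(A),\boldsymbol\mu(B)\rangle$. The subspaces

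$$
V(r)=\operatorname{span}\{\boldsymbol\mu(A):A\subset\{K\le r\}\},\qquad r\in\mathbb R,
$$

increase with $r$. They are therefore locally constant except at no more than four values of $r$.

Let $(a,b)\in\operatorname{supp}\Lambda$ satisfy $v(a,b)=c$, and suppose that $V(K(a)-\varepsilon)=V(K(a)+\varepsilon)$ for some $\varepsilon>0$. Because $\Lambda$ vanishes on $\{v<c\}$,

$$
\big\langle V(K(a)+\varepsilon),V(K(b)+\varepsilon/2)\big\rangle=\big\langle V(K(a)-\varepsilon),V(K(b)+\varepsilon/2)\big\rangle=0 .
$$

Then $\Lambda$ vanishes on a neighborhood of $(a,b)$, a contradiction. Hence $K(a)$, and by symmetry $K(b)$, is one of the exceptional values. Each level of $K$ contains at most two points. All minimizers therefore lie in $\Theta_*^2$ for a set $\Theta_*$ of at most eight points.

**Step (iii): Few coefficients describe $G$.** Fix a rational $\beta\in(0,1/64)$, and put

$$
L=\lceil\beta N\rceil,\qquad\mathcal B_N=\{(x,n)\in\mathbb R\times\mathbb N:|x|\le N^{2/3},\ N<n\le2N\}.
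$$

We claim that there are rationals $a_1,\dots,a_s\in\Theta$, with $s\le8$, and a number $q_0>c$ with the following property. For every $q\in(c,q_0)$ and all large $N$,

$$
|G-(P_1P_2-P_3P_4)|\le e^{-qn}\quad\text{on }\mathcal B_N\tag{6}
$$

for some rational linear combinations $P_1,\dots,P_4$ of the functions

$$
(x,n)\mapsto\partial_a^{\,l}e^{ax-nK(a)}\big|_{a=a_j},\qquad j\le s,\ \ 0\le l<L.\tag{7}
$$

Choose $r>0$ so that $K$ extends to a bounded holomorphic function on the discs of radius $2r$ around the points of $\Theta_*$. There is a constant $D>0$ such that $|e^{ax-nK(a)}|\le e^{DN}$ for $a$ in these discs and $(x,n)\in\mathcal B_N$. Enclose the points of $\Theta_*$ in disjoint open intervals in $\Theta$ with rational centers $a_j$ and radius $\varepsilon\le r/2$, where

$$
\beta\log(r/\varepsilon)\ge2D+2c+3 .
$$

Let $U$ be their union.

On each interval, replace $e^{ax-nK(a)}$ by its Taylor polynomial in $a$ of degree $L-1$ at $a_j$. By Cauchy's estimate, the error is at most $2e^{DN}(\varepsilon/r)^L$. Integrate over $U$ against each of the four priors. The exact integrals are at most $e^{DN}$, so the contribution of $U^2$ to $G$ equals $P_1P_2-P_3P_4+O(e^{-(2c+3)N})$, with real coefficients.

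By Step (ii) and compactness, $v\ge q_0$ on $\operatorname{supp}\Lambda\setminus U^2$ for some $q_0\in(c,c+1)$. By Eq. (3), this region contributes at most $e^{-q_0n+o(N)}$. Both errors are $o(e^{-qn})$, uniformly on $\mathcal B_N$. Since $\mathcal B_N$ is compact, the coefficients may be perturbed to rationals, and Eq. (6) follows.

**Step (iv): An event that does not depend on the priors.** Fix any rationals $\beta\in(0,1/64)$, $q>0$ and $a_1,\dots,a_s\in\Theta$, with $s\le8$. Let $\mathcal A_N$ be the countable class of sets

$$
A=\{(x,n)\in\mathcal B_N:(P_1P_2-P_3P_4)^2\le4e^{-2qn}\},
$$

where the $P_i$ range over all rational combinations of the functions in Eq. (7). We use two standard results.

- A list of $N$ real polynomials of degree at most $k$ in $d\le N$ variables has at most $(8ekN/d)^d$ sign patterns (Warren, 1968; in this form, Goldberg and Jerrum, 1995).
- Let $X_1,\dots,X_m$ be independent, with $m\le N$, and let a countable class of sets cut out at most $W$ subsets from any $m$ points. Then $\Xi=\sup_A\sum_i\{1_A(X_i)-\mathbb P(X_i\in A)\}$ satisfies $E\,\Xi\le2\sqrt{2N\log W}$ and $\mathbb P(\Xi>E\,\Xi+t)\le e^{-2t^2/N}$. These are the symmetrization and bounded differences inequalities (Boucheron et al., 2013).

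Whether a given point lies in $A$ is decided by the sign of a polynomial of degree at most four in at most $32L$ coefficients. For large $N$ we may therefore take

$$
W=(eN/L)^{32L}=e^{(H(\beta)+o(1))N},\qquad H(\beta)=32\beta\log(e/\beta).
$$

Given the values of the walk at even times, its values at odd times are independent, and conversely. In either case, the conditional law $Q_n$ of $S_n$ has density $\varphi(\,\cdot-S_{n-1}\mid Z_n)$. Here $Z_n=S_{n+1}-S_{n-1}$, and $\varphi(\cdot\mid z)$ is the density of $S_1$ given $S_2=z$.

Apply the second result conditionally to each parity, with $t=N^{3/4}$. By the Borel–Cantelli lemma, almost surely and uniformly in $A\in\mathcal A_N$,

$$
\#\{n:(S_n,n)\in A\}\le\sum_{N<n\le2N}Q_n(A_n)+\big(4\sqrt{2H(\beta)}+o(1)\big)N,\tag{8}
$$

where $A_n=\{x:(x,n)\in A\}$.

For an integer $J$, put $\tau_J(z)=\int(\varphi(y\mid z)-J)_+\,\mathrm dy\in[0,1]$. Then

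$$
Q_n(A_n)\le J\cdot\mathrm{Leb}(A_n)+\tau_J(Z_n).\tag{9}
$$

The strong law, applied to each parity, gives $N^{-1}\sum_{N<n\le2N}\tau_J(Z_n)\to E\tau_J(S_2)$ almost surely. By dominated convergence, this limit tends to zero as $J\to\infty$.

Let $\Omega$ be the event on which $S_n=o(n^{2/3})$, these averages converge for every $J$, and Eq. (8) holds for every rational choice above. It is a countable intersection of events of probability one, and its definition involves no prior.

**Step (v): Conclusion.** Fix a path in $\Omega$, two analysts who are not identical, and $q>c$. Choose $\beta$ and apply Step (iii). Decreasing $q$ enlarges the set in Eq. (4), so we may assume that $q\in(c,q_0)$ is rational.

Let $A\in\mathcal A_N$ be the set defined by the approximation in Eq. (6). For large $N$ it contains $(S_n,n)$ for every $n$ counted in Eq. (4), and its sections satisfy $A_n\subset E_n$. Use $Q_n(A_n)\le1$ for the $o(N)$ exceptions in Step (i), and Eq. (9) for the other $n$. Then Eq. (8) bounds the count in Eq. (4) by

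$$
JN^{5/6}+\big(E\tau_J(S_2)+4\sqrt{2H(\beta)}+o(1)\big)N .
$$

Divide by $N$, and let $N\to\infty$, then $J\to\infty$, and finally $\beta\to0$. This proves Eq. (4). ∎

Theorem 2 also extends the characterizations by posterior means mentioned in Section 1. Let $\Pi$ be a prior, and let $g:\Theta\to[0,1]$ be measurable and not $\Pi$-almost surely constant. The posterior mean of $g$ is the posterior probability of the alternative when $\pi_1\propto g\Pi$, $\pi_0\propto(1-g)\Pi$, and the alternative has prior probability $\int g\,\mathrm d\Pi$. Hence, along almost every path, the posterior means of one *unknown* function determine both the prior $\Pi$ and, $\Pi$-almost everywhere, the function itself.

## 5 Examples

### 5.1 The Bayesian $t$-test

Let $Y_i\sim\mathcal N(\delta\sigma,\sigma^2)$. This is a two-parameter exponential family, so uniqueness fails if arbitrary priors on $(\delta,\sigma)$ are allowed. The $t$-tests of Ly and Wagenmakers (2022), however, use priors of the form $\mathrm d\pi(\delta)\,\mathrm d\sigma/\sigma$, and this restores uniqueness.

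**Theorem 3 (Identifiability in the $t$-test).** *Let all four priors have this form, with arbitrary probability measures $\pi_0\ne\pi_1$, $\rho_0$, $\rho_1$ on $\delta$. If Eq. (1) holds almost everywhere for all sufficiently large $n$, then the analysts are identical.*

*Proof.* Put $x=\sum y_i/(\sum y_i^2)^{1/2}$ and substitute $r=(\sum y_i^2)^{1/2}/\sigma$. Up to a factor that does not depend on $\pi$, the marginal likelihood is

$$
\int e^{-na^2/2}\int_0^\infty r^{n-1}e^{-r^2/2+rax}\,\mathrm dr\,\mathrm d\pi(a),
$$

which is analytic for $|x|<\sqrt n$. Form $\Lambda$ from the priors on $\delta$. Cross-multiplying Eq. (1) and differentiating $k$ times at $x=0$ gives

$$
\int e^{-n(a^2+b^2)/2}\int_0^\infty\!\!\int_0^\infty(rs)^{n-1}e^{-(r^2+s^2)/2}(ra+sb)^k\,\mathrm dr\,\mathrm ds\,\mathrm d\Lambda(a,b)=0 .
$$

Pass to polar coordinates in both planes, with angles measured from the diagonal. If $(a,b)$ has coordinates $(R,\alpha)$, the identity becomes

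$$
\int R^ke^{-nR^2/2}\,E\cos^k(\alpha-\Phi_n)\,\mathrm d\Lambda=0,\tag{10}
$$

where $\Phi_n$ has density proportional to $\cos^{n-1}(2\phi)$ on $|\phi|<\pi/4$.

Let $\Lambda_j$ be the image of $\cos(j\alpha)\Lambda$ under $R$. For $k=0$, Eq. (10) and polynomial approximation in $e^{-R^2/2}$ give $\Lambda_0=0$.

Suppose that $\Lambda_j$ vanishes on $(0,\infty)$ for all $j<k$. The function $\cos^k t$ is a combination of the $\cos(jt)$ with $j\le k$, and its top coefficient is nonzero. Furthermore,

$$
E\cos j(\alpha-\Phi_n)=\cos(j\alpha)\,E\cos(j\Phi_n),
$$

and $E\cos(k\Phi_n)\to1$ as $n\to\infty$. Thus Eq. (10) reduces to $\int R^ke^{-nR^2/2}\,\mathrm d\Lambda_k=0$ for all large $n$, and $\Lambda_k$ vanishes on $(0,\infty)$ too.

The corresponding sine coefficients vanish because $\Lambda$ is symmetric. Hence $\Lambda$ vanishes off the origin, and $\Lambda_0=0$ excludes an atom there. Lemma 1 completes the proof. ∎

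### 5.2 No finite horizon suffices

Return to $Y_i\sim\mathcal N(\delta,1)$ and fix positive integers $k$ and $N$. Test the peri-null $\pi_0=\mathcal N(0,1/k)$ against the informed alternative $\pi_1=\mathcal N(1,1/k)$. Let the second analyst use $\rho_j\propto h\pi_j$, where $h$ is any positive, continuous, nonconstant function with period $1/(k+N)!$.

After $n$ observations, the posteriors of $\pi_0$ and $\pi_1$ are translates of each other by $k/(k+n)$. For $0\le n\le N$ this is a multiple of the period, so $h$ has the same mean under both. The case $n=0$ shows that the normalizing constants of $\rho_0$ and $\rho_1$ agree. The other cases then show that $\mathrm{BF}=\mathrm{BF}'$ for *every* data set of size at most $N$. Unbounded sample sizes are therefore needed in Theorems 1 and 2.

### 5.3 Distant features leave small traces

In the same model, let $\pi_0$ be a normal peri-null and $\pi_1$ a Cauchy alternative. Let $\rho_j$ be $\pi_j$ conditioned on $I=[-w,w]$, where $w$ exceeds the data-governing $|\delta|$, and take $C=\pi_1(I)/\pi_0(I)$. The two analysts' posterior odds have the same limit and the same bias term.

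Here the support of $\Lambda$ is the closure of the set of pairs with exactly one coordinate in $I$. Thus $c=(w-|\delta|)^2/2$. By Theorem 2, the relative difference of the odds is $e^{-n(w-|\delta|)^2/2+o(n)}$ along a set of sample sizes of density one. Detecting the truncation from the tail of the path therefore requires a number of digits proportional to $n$.

## 6 Concluding Comments

The limit of a peri-null Bayes factor records one ratio of prior ordinates. In the families of Theorem 2, the sequence that approaches this limit records both priors in full, even after any initial segment is discarded. Two analysts whose posterior odds agree along a single data stream must hold the same null prior, the same alternative prior, and the same prior odds. Adjusting the alternative can hide the choice between a point-null and a peri-null at a planned sample size, but it cannot do so throughout a sequential analysis.

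These are uniqueness results, and Section 5.3 shows that numerical recovery can be badly conditioned. We have also not proved the single-path statement for discrete data or for the $t$-test, where Theorems 1 and 3 use all possible data sets. For discrete data the obstacle is that a short set of near agreement can still contain every lattice point the walk visits. Whether one sequence of coin tosses, together with its Bayes factors, determines both priors remains open.

## Appendix A: Interpolation Estimates

Both lemmas are of a classical kind (see Boas, 1954, for the growth of analytic functions along sequences). We prove them in the form used above.

**Lemma 2 (Decay of a Laplace transform).** *Let $\nu$ be a finite signed measure on $[0,\infty)$ with $0\in\operatorname{supp}\nu$, and let $g(t)=\int e^{-ts}\,\mathrm d\nu(s)$. Then $n^{-1}\log|g(n)|\to0$ in density.*

*Proof.* Normalize so that $|g|\le1$ on $\operatorname{Re}t\ge0$. If the assertion fails, there are $\gamma,\eta\in(0,1)$ and infinitely many $N$ for which at least $\eta N$ integers in $(N,2N]$ satisfy $|g(n)|\le e^{-\gamma N}$.

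Choose an integer $d$ with $(16e/\eta)^{\eta/d}\le e^{\gamma/2}$. From these integers select $n_1<\dots<n_m$ with gaps of at least $d$, where $m=\lfloor\eta N/d\rfloor$. Put

$$
B(t)=\prod_{j=1}^m\frac{t-n_j}{t+n_j},\qquad R(t)=\sum_{j=1}^m\frac{g(n_j)}{B'(n_j)(t-n_j)} .
$$

Since $|B'(n_j)|\ge(4N)^{-m}d^{m-1}(j-1)!\,(m-j)!$, for large $N$ we have

$$
\sum_j\frac1{|B'(n_j)|}\le4N\,\frac{(8N/d)^{m-1}}{(m-1)!}\le4N\Big(\frac{16e}{\eta}\Big)^{m}\le4Ne^{\gamma N/2}.
$$

Hence $|R|\le8e^{-\gamma N/2}$ on $\operatorname{Re}t\le N/2$.

The function $g/B-R$ is holomorphic and bounded in the right half-plane, and continuous up to its boundary, where $|B|=1$. By the Phragmén–Lindelöf principle, its modulus is at most $1+o(1)$. For fixed $t$ with $\operatorname{Re}t>0$, it follows that $|g(t)|\le(1+o(1))|B(t)|$. Moreover,

$$
\log|B(t)|=-2\operatorname{Re}t\sum_j n_j^{-1}+o(1)\le-(\eta/d)\operatorname{Re}t+o(1).
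$$

Letting $N\to\infty$ gives $|g(t)|\le e^{-(\eta/d)\operatorname{Re}t}$.

Thus $e^{\eta t/d}g(t)/(1+t)$ belongs to the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, the function $s\mapsto e^{-s}\int_{[0,s]}e^{r}\,\mathrm d\nu(r)$, whose Laplace transform is $g(t)/(1+t)$, vanishes almost everywhere on $[0,\eta/d)$. So $\nu$ vanishes there, which contradicts $0\in\operatorname{supp}\nu$. ∎

**Lemma 3 (Propagation of smallness).** *Let $F$ be holomorphic near the disc $|z|\le R_2$ and bounded on it by $B$, and let $R_2\ge2R_1$. Suppose that $|F|\le\eta$ on a closed set $E\subset[-R_1,R_1]$ of measure at least $\lambda>0$. Then, for every integer $m\ge1$ and every $|x|\le R_1$,*

$$
|F(x)|\le\eta\Big(\frac{4eR_1}{\lambda}\Big)^m+2B\Big(\frac{4R_1}{R_2}\Big)^m .
$$

*Proof.* Choose points $x_1<\dots<x_m$ in $E$ greedily, with gaps of at least $\lambda/m$. This is possible because fewer than $m$ intervals of length $\lambda/m$ cannot cover $E$. At $x$, the Lagrange polynomial that interpolates $F$ at these points has modulus at most

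$$
\eta\sum_{j=1}^m\frac{(2R_1m/\lambda)^{m-1}}{(j-1)!\,(m-j)!}=\eta\Big(\frac{4R_1}{\lambda}\Big)^{m-1}\frac{m^m}{m!}\le\eta\Big(\frac{4eR_1}{\lambda}\Big)^m .
$$

By Hermite's formula, the interpolation error equals

$$
\frac1{2\pi i}\oint_{|z|=R_2}\frac{F(z)}{z-x}\prod_{j=1}^m\frac{x-x_j}{z-x_j}\,\mathrm dz,
$$

and its modulus is at most $2B(4R_1/R_2)^m$. ∎
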